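# The Price of Strategic Risk in Crowdsourced Content Curation

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

A site that fills its front page by user votes depends on contributors who want to be seen, and who decide how much risk to take in what they submit. We determine what this freedom costs the site. In our model the supply of contributors is unlimited, views are their only reward, and the number of users is geometric with mean $T$. The site knows one quality distribution $F$ that every contributor can draw from, but not their other options. Suppose the top $\bar q$ of the support of $F$ is below 1 and is not an atom. We prove that, as $T\to\infty$, the smallest shortfall from $\bar q$ that any curation mechanism can guarantee is

$$(1+o(1))\min_{0\le\theta<\bar q}\left\{\bar q-\theta+\frac{\bar q(1-\bar q)}{2T\,E_F[(q-\theta)^+]}\right\}.$$

The lower bound covers mechanisms that randomize, use a clock, or bring back old articles. It is attained by a deterministic weighted difference of upvotes and downvotes with a starting credit, tuned to $F$ and $T$. For $F$ uniform on $[0,\bar q]$, the shortfall has order $T^{-1/3}$, compared with $O(T^{-1/2}\ln^2T)$ when contributors have no choice. One alternative to $F$, suitably chosen for $T$, forces the slower rate even when the site knows it.

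## 1. INTRODUCTION

A content aggregator uses votes to decide which articles deserve attention. Attention is also how it pays the people who supply those articles. Every view spent on evaluating an article rewards its author, whatever the evaluation finds. A contributor may therefore do better with an article that is hard to reject than with one that has a small chance of being excellent.

Askalidis and Stoddard [1] found a first sign of this conflict in their analysis of front page sites. When articles are ranked by upvotes minus downvotes, an article of quality $q>\frac12$ keeps its place with probability $2-\frac1q$. This function is concave. A contributor prefers a sure quality of .75 to an even chance of .6 and .9, while the site prefers the gamble. They left the study of these incentives open. They also observed that popular sites keep to simple deterministic vote counts, although learning theory recommends more elaborate exploration.

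We show that these two matters are connected. When contributors choose their own risks, we can compute, to first order, the best curation quality that any mechanism guarantees. A simple vote count attains it.

**Our Contributions** We keep the front page and the voting model of [1], with an unlimited supply of articles and a geometric number of users with mean $T$. Each contributor chooses a lottery over qualities. We assume only that it earns her at least as many expected views as a reference lottery $F$ would.

Our main result, Theorem 1, is the formula in the abstract. It holds for every $F$ whose top quality $\bar q$ is below 1 and is not an atom. It holds for every page size, and however much of the public history contributors see. Four further results describe the optimum.

- If $F$ has a polynomial upper tail, all asymptotically optimal eviction rules reward quality in the same way. Expected exposure must be asymptotically proportional, in $L^1(F)$, to the payoff $(q-\theta)^+$ of a call option (Theorem 2).
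- With tail exponent $\beta$, the optimal shortfall has order $T^{-1/(\beta+2)}$. A polynomially smaller shortfall is possible if contributors can only hedge $F$, as in the example above (Theorem 3).
- Under the assumptions of Theorem 1, a single known alternative, whose best outcome lies just below $\bar q$, causes a constant fraction of the full loss. This happens in every equilibrium of every mechanism (Theorem 4).
- If contributors see the history, a site that knows only $T$ and $\beta$ can match the optimal rate up to a factor of $\ln^2T$ (Theorem 5).

## 2. RELATED WORK

Two bodies of work are closest to ours. The first treats article qualities as given. The model of [1] with an unlimited supply is an infinite-armed bandit, studied by Berry et al. [3] and later in [4, 7, 18]. For a reservoir with tail exponent $\beta$, Wang, Audibert and Munos [18] obtain average regret $T^{-1/(1+\max(\beta,1))}$ up to logarithms. Our Theorem 4 shows that this rate cannot survive strategic submission when $\bar q<1$. For finitely many arms, Gore and Kalyanakrishnan [15] show that scores updated only from an arm's own feedback cannot attain optimal regret. In our setting such scores are asymptotically optimal.

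The second body of work concerns incentives. Ghosh and McAfee [13] and Ghosh and Hummel [12] study contributors who pay a cost to choose a quality level. Liu and Ho [16] study the decision to contribute, and Braverman et al. [5] study arms that withhold rewards. Our contributors instead choose among arbitrary distributions of quality.

Our worst-case criterion is Carroll's [6], and the separating line in Lemma 4 follows his proof that linear contracts are robustly optimal. Related contract models appear in [2, 8]. Dismissing an agent whose cumulative output falls below a line is the bankruptcy scheme studied by Dutta and Radner [9]. These models have monetary payments. In ours, the same views must serve as payment, as data and as the product delivered to users.

Our statistical tools are classical. The net-vote rule is a one-sided sequential test of Wald [17], and Lemma 3 uses the standard change-of-measure inequality for bandits, in the form given in [11]. The function $E[(q-\theta)^+]$ is familiar from Weitzman's search model [19]. To our knowledge, the optimal guarantee and its rate are new.

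## 3. MODEL

A day on the site consists of repeating the following steps.

1. The mechanism chooses a front page of $k$ distinct articles. Any of them may be fresh submissions.
2. A user reads the page and votes on every article on it.
3. The day ends with probability $1/T$, independently of everything else.

The expected number of users is $T\ge3$. We call the page shown to the last user the *final page*.

**The Articles** Each article has a hidden quality $q\in[0,1]$. Given the qualities, votes are independent, and each is an upvote with probability $q$. A *lottery* is a distribution on $[0,1]$. Every fresh article comes from a new contributor, and its quality is drawn independently from the lottery she chooses.

**The Curation Mechanism** The *history* lists all earlier pages and votes, with articles numbered in order of first appearance. A mechanism is any map from histories to distributions over the next page. It is announced in advance.

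An *eviction rule* is a special kind of mechanism. It applies the same stopping rule to each article's own votes, and permanently replaces a stopped article by a fresh one. With an unlimited supply, the score mechanisms of [1] are eviction rules: an article leaves when its score falls below that of an unread article.

**The Contributors** An *opening* $\omega$ consists of a history, the next page, and one fresh article on that page. There are countably many openings. We fix an arbitrary partition of them into *classes*, and a contributor knows only the class of her opening. With the finest partition she sees the whole history. With a single class she knows nothing, as when all articles are submitted before the day begins.

A *profile* assigns a lottery $G_I$ to each class $I$. Fix a mechanism and a profile, and let $\pi_\omega$ be the probability that $\omega$ occurs. Let $h_\omega(q)$ be the probability that $\omega$ occurs and its article is on the final page, when that one article's quality is set to $q$. The *exposure curve* of a class is

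$$h_I(q)=\sum_{\omega\in I}h_\omega(q).$$

Each user is the last with probability $1/T$, so $Th_\omega(q)$ is the article's expected number of views. A contributor in class $I$ therefore ranks lotteries $G$ by $\int h_I\,dG$.

A profile is *$F$-rational* if

$$\int h_I\,dG_I\ \ge\ \int h_I\,dF\qquad\text{for every class }I.$$

Given a menu of lotteries for each class, a profile is an *equilibrium* if each $G_I$ is a mixture of best choices from its menu. If every menu contains $F$, every equilibrium is $F$-rational. Conversely, every $F$-rational profile is an equilibrium for the menus $\{F,G_I\}$.

**Performance Metrics** *Curation quality* $Q$ is the expected average quality of the final page. It also equals the expected number of upvotes during the day divided by $kT$, so it measures intermediate quality as well. Summing over openings gives

$$\sum_I\int h_I\,dG_I=k,\qquad Q=\frac1k\sum_I\int q\,h_I(q)\,dG_I(q). \tag{1}$$

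The *guarantee* of a mechanism is the infimum of $Q$ over $F$-rational profiles. We write $Q_T^*(F)$ for the supremum of the guarantees of all mechanisms.

**Observation 1.** *For a fixed mechanism, $h_I(q)$ is jointly continuous in $q$ and the profile, where profiles carry the product of the weak topologies.*

Indeed, there are finitely many days with at most $n$ users. Each contributes a polynomial in $q$ and in finitely many moments of the lotteries. Longer days contribute at most $\sum_{n'>n}kn'\,P(\text{the day has }n'\text{ users})$, which tends to zero uniformly.

**Additional Assumptions** Let $\bar q$ be the top of the support of $F$. Unless we say otherwise, we assume

$$0<\bar q<1,\qquad F(\{\bar q\})=0. \tag{A}$$

Put $\sigma^2=\bar q(1-\bar q)$ and $C(\theta)=\int(q-\theta)^+dF$, and define

$$\varphi_T(\theta)=\bar q-\theta+\frac{\sigma^2}{2TC(\theta)},\qquad D_T=\min_{0\le\theta<\bar q}\varphi_T(\theta).$$

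The minimum exists because $\varphi_T$ is continuous and diverges at $\bar q$. Let $\theta_T$ be a minimizer. Since $C(\theta)>0$ for every $\theta<\bar q$, we have $\bar q-\theta_T\le D_T\to0$. All limits are taken as $T\to\infty$ with $F$ fixed.

## 4. A NET-VOTE MECHANISM

The *net-vote mechanism* with target $\theta\in[0,1)$ and credit $b\ge0$ gives unread articles the score 0. An article with $u$ upvotes and $d$ downvotes, where $u+d\ge1$, has score

$$M(u,d)=b+(1-\theta)u-\theta d.$$

It is evicted when this becomes negative. The difference rule of [1] is the case $\theta=\frac12$, $b=0$.

The idea is that an article can stay on the page only by earning upvotes at rate $\theta$, apart from a bounded deficit. A contributor who prolongs her stay therefore helps the site, however she does it.

Under any eviction rule, $h_\omega=\pi_\omega h$ for a single function $h$, which we call the rule's curve. Write $H=\int h\,dF$. In an $F$-rational profile, every class that occurs with positive probability has $\int h\,dG_I\ge H$. By (1), for any $v$ and any $B\ge0$,

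$$\int(v-q)h\,dG_I\le B\ \text{ for all }I\quad\Longrightarrow\quad Q\ge v-\frac BH. \tag{2}$$

**LEMMA 1.** *The curve of the net-vote mechanism satisfies the following for every $q\in[0,1]$.*

*(a) $(\theta-q)h(q)\le(b+1)/T$.*

*(b) $h(q)\ge(q-\theta)^+/(1-\theta)$.*

*(c) $h(q)\ge1-e^{-\gamma b}$ whenever $\gamma>0$ and $Ee^{-\gamma(X-\theta)}\le1$, where $X$ is Bernoulli with mean $q$.*

*The bounds in (b) and (c) also hold for the probability of surviving an infinite sequence of votes.*

PROOF. Let $u_n$ and $d_n$ count the upvotes and downvotes among the article's first $n$ votes. Let $N$ be the number of votes it actually receives. Before its last vote we have $\theta n-u_n\le b$, so $\theta N-u_N\le b+1$. Wald's identity gives $E[\theta N-u_N]=(\theta-q)EN$, and $EN=Th(q)$. This proves (a).

An article that would survive forever is on the final page. Eviction requires $d_n/n>1-\theta$ for some $n$. The sequence $d_n/n$ is a nonnegative reverse martingale with mean $1-q$, so Doob's inequality bounds the probability of this event by $(1-q)/(1-\theta)$. This proves (b).

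For (c), $e^{-\gamma(u_n-\theta n)}$ is a nonnegative supermartingale starting at 1. Eviction requires it to exceed $e^{\gamma b}$, which has probability at most $e^{-\gamma b}$. □

By (2) and part (a), the mechanism guarantees

$$Q\ge\theta-\frac{b+1}{TH} \tag{3}$$

for every $F$, whether or not (A) holds. For example, let $F$ be uniform on $[0,1]$, and take $b=0$ and $\theta=1-\sqrt{2/T}$. Part (b) gives $H\ge(1-\theta)/2$, so $Q\ge1-\sqrt{8/T}$.

**LEMMA 2.** *Under (A), the net-vote mechanism with target $\theta_T$ and credit $D_T^{-1/2}$ guarantees $\bar q-(1+o(1))D_T$.*

PROOF. Fix $\eta\in(0,1)$ and write $\theta=\theta_T$. For $q\in(\theta,\bar q]$, set $\gamma=2(1-\eta)(q-\theta)/\sigma^2$. Taylor's theorem gives

$$Ee^{-\gamma(X-\theta)}\le1-\gamma(q-\theta)+\tfrac12\gamma^2e^{\gamma}E(X-\theta)^2.$$

Uniformly in these $q$, we have $e^\gamma E(X-\theta)^2\to\sigma^2$. For large $T$ this quantity is at most $\sigma^2/(1-\eta)$, and then the right side is at most 1.

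Also $\gamma b\le2\sqrt{D_T}/\sigma^2\to0$. Lemma 1(c) thus gives $h(q)\ge(1-\eta)\gamma b$ for large $T$. Integrating,

$$H\ge(1-\eta)^2\,\frac{2b\,C(\theta)}{\sigma^2}.$$

By (3), $\bar q-Q\le(1+1/b)(1-\eta)^{-2}\varphi_T(\theta)$. The result follows because $b\to\infty$ and $\eta$ is arbitrary. □

## 5. ARBITRARY MECHANISMS

We now show that no mechanism does better. An exposure curve faces two constraints. Votes are noisy, so it cannot rise too steeply. Contributors are strategic, so it cannot be too generous to mediocre articles.

### 5.1 What Votes Can Distinguish

Let $\mathrm{kl}(p,q)$ denote the Kullback–Leibler divergence between Bernoulli distributions with means $p$ and $q$.

**LEMMA 3.** *For every mechanism, profile and class, all $p,q\in(0,1)$, and every $\eta>0$,*

$$h_I(q)\le(1+\eta)\left[T\,\mathrm{kl}(p,q)+\ln(1+1/\eta)\right]h_I(p).$$

PROOF. The inequality is linear in the curve, so it suffices to prove it for one opening with $\pi_\omega>0$. Condition on that opening. Let $P_p$ and $P_q$ be the laws of the rest of the day when its article has quality $p$ or $q$. Let $x$ and $x'$ be the corresponding probabilities that the article is on the final page. Both are at least $1/T$.

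On a day when the article receives $u$ upvotes and $d$ downvotes, the likelihood ratio is $(p/q)^u((1-p)/(1-q))^d$. All other factors cancel, since the mechanism and later contributors respond only to the history. Under $P_p$ the article receives $Tx$ votes in expectation. By Wald's identity, the divergence of $P_p$ from $P_q$ is $Tx\,\mathrm{kl}(p,q)$. Data processing gives

$$Tx\,\mathrm{kl}(p,q)\ \ge\ \mathrm{kl}(x,x')\ \ge\ x\ln(x/x')+x'-x,$$

where the last step uses $\ln z\ge1-1/z$. With $r=x'/x$, this says $r-1-\ln r\le T\,\mathrm{kl}(p,q)$. Now apply $\ln r\le ar-1-\ln a$ with $a=\eta/(1+\eta)$. □

We have $\mathrm{kl}(p,q)=(q-p)^2/(2\xi(1-\xi))$ for some $\xi$ between $p$ and $q$. Hence, for every $\eta>0$, there are a neighborhood $U$ of $\bar q$ and a constant $K\ge1$, both independent of $T$, such that every exposure curve satisfies

$$h(q)\le\left[(1+\eta)\frac{T(q-p)^2}{2\sigma^2}+K\right]h(p)\qquad(p,q\in U). \tag{4}$$

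### 5.2 What Contributors Can Exploit

Say that a curve $h$ *secures* $V$ if every lottery $G$ on $[0,\bar q]$ with $\int h\,dG\ge\int h\,dF$ satisfies $\int(q-V)h\,dG>0$. In words, anything a contributor likes as much as $F$ has exposure-weighted quality above $V$.

**LEMMA 4.** *Assume (A) and fix $\eta\in(0,\frac12)$, with $K$ as in (4). There is a $\Delta_0>0$, depending only on $F$ and $\eta$, for which the following holds. Let $h$ be an exposure curve, rescaled so that $\int h\,dF=1$. Suppose it secures $V=\bar q-\Delta$, where $0<\Delta\le\Delta_0$. Then there is a $y\in(0,2\Delta)$ such that, with $t=V+(1-2\eta)y$,*

$$h(q)\le(1+\eta)\frac{2Ty}{\sigma^2}(q-t)^++\frac K\eta\min\left\{1,\frac{2\Delta}{\bar q-q}\right\}\qquad(0\le q<\bar q). \tag{5}$$

*Moreover, $t<\bar q$ and $\varphi_T(t)\le(1+8\eta)\Delta$.*

PROOF. Take $\Delta_0$ small enough that $[\bar q-2\Delta_0,\bar q]\subset U\cap(0,1)$. We will shrink it twice more.

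*Step 1: a bound below a target.* As $G$ ranges over lotteries on $[0,\bar q]$, the points

$$\left(\int h\,dG-1,\ \int(q-V)h\,dG\right)$$

form a compact convex set. By hypothesis, it misses the closed cone $\{(x,z):x\ge0,\ z\le0\}$. So there are $a_1,a_2\ge0$ such that $a_2z-a_1x>0$ on the set. Taking $G=F$ shows that $a_2>0$. Put $y=a_1/a_2$ and $\theta=V+y$. Taking $G$ to be a point mass gives

$$(\theta-q)h(q)<y\qquad(0\le q\le\bar q). \tag{6}$$

At $q=V$ this shows that $y>0$.

*Step 2: $y<2\Delta$.* Otherwise $\theta-\bar q\ge\Delta$, and (6) gives $h(q)-1<(q-V)/(\theta-q)$ throughout $[0,\bar q]$. Integrating and multiplying by $\theta$,

$$0<\int(q-V)\frac{\theta}{\theta-q}\,dF.$$

For $q\le V$ the integrand is at most $q-V$. For $q>V$ it is at most $\Delta\theta/(\theta-\bar q)\le\Delta+\bar q\le2$. Hence

$$\int(V-q)^+dF<2F((V,\bar q]).$$

As $\Delta\to0$, the left side tends to $\bar q-E_F[q]>0$ and the right side tends to 0, by (A). This is a contradiction once $\Delta_0$ is small.

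*Step 3: reflection.* First let $q\le\theta-\eta y$. Then (6) gives $h(q)\le1/\eta$. If also $q<\bar q-2\Delta$, it gives

$$h(q)\le\frac{y}{y+V-q}\le\frac{2\Delta}{2\Delta+V-q}\le\frac{2\Delta}{\bar q-q}.$$

So (5) holds in this range.

Now let $\theta-\eta y<q<\bar q$. Then $q>V$, so the minimum in (5) equals 1. We compare $q$ with its mirror image $p$ about $\theta-\eta y$. Writing $a=q-t$, we have $p=\theta-a$ and

$$\eta y<a\le\Delta,\qquad 0<q-p\le2a,\qquad p\ge\bar q-2\Delta.$$

By (6), $h(p)\le y/a$. By (4),

$$h(q)\le\frac ya\left[(1+\eta)\frac{2Ta^2}{\sigma^2}+K\right]\le(1+\eta)\frac{2Ty}{\sigma^2}\,a+\frac K\eta.$$

This proves (5).

*Step 4: integration.* Let $\rho(\Delta)=\int\min\{1,2\Delta/(\bar q-q)\}\,dF$. By (A) and dominated convergence, $\rho(\Delta)\to0$ as $\Delta\to0$. Integrating (5) gives

$$1-\frac K\eta\rho(\Delta)\le(1+\eta)\frac{2Ty}{\sigma^2}C(t).$$

For small $\Delta_0$, the left side is at least $(1+\eta)/(1+2\eta)$. Thus $C(t)>0$, so $t<\bar q$, and $\sigma^2/(2TC(t))\le(1+2\eta)y$. Finally,

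$$\varphi_T(t)\le\Delta-(1-2\eta)y+(1+2\eta)y\le(1+8\eta)\Delta.\qquad\square$$

### 5.3 Curation Quality

Lemma 4 concerns one curve. Under a general mechanism, each contributor's curve depends on what the others submit, so we must choose all of their lotteries together.

**THEOREM 1.** *Let $F$ satisfy (A). For every page size and every partition of the openings,*

$$\bar q-Q_T^*(F)=(1+o(1))\min_{0\le\theta<\bar q}\left\{\bar q-\theta+\frac{\bar q(1-\bar q)}{2T\,E_F[(q-\theta)^+]}\right\}.$$

*The error term is uniform in the page size and the partition. The net-vote mechanism of Lemma 2 attains this value. The lower bound uses only lotteries on $[0,\bar q]$.*

PROOF. Lemma 2 gives one direction. For the other, fix $\eta\in(0,\frac12)$ and put $V=\bar q-D_T/(1+9\eta)$. For large $T$, no nonzero exposure curve secures $V$, since Lemma 4 would then give a $t$ with $\varphi_T(t)<D_T$. A nonzero curve can always be rescaled as the lemma requires, because $h_\omega\ge\pi_\omega/T$.

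Fix any mechanism. Let $\mathcal X$ be the set of profiles whose lotteries lie on $[0,\bar q]$. It is a compact convex subset of a locally convex Hausdorff space. For a profile in $\mathcal X$ with curves $h_I$, define

$$\Gamma_I=\left\{G\text{ on }[0,\bar q]:\ \int h_I\,dG\ge\int h_I\,dF,\quad\int(q-V)h_I\,dG\le0\right\}.$$

Each $\Gamma_I$ is convex. It is nonempty because $h_I$ is either zero or fails to secure $V$. By Observation 1, the correspondence sending a profile to $\prod_I\Gamma_I$ has a closed graph.

Glicksberg's theorem [14] states that a closed-graph correspondence from such a set $\mathcal X$ to its nonempty convex subsets has a fixed point. At that profile, $G_I\in\Gamma_I$ for every $I$. The first inequality says that the profile is $F$-rational. Summing the second and using (1) gives $Q\le V$. Since $\eta$ is arbitrary, the theorem follows. □

Say that $F$ has *tail exponent* $\beta>0$ if $F((\bar q-x,\bar q])\sim cx^\beta$ as $x\to0$, for some $c>0$. Then $C(\bar q-x)\sim cx^{\beta+1}/(\beta+1)$. Put

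$$\delta_T=\left(\frac{\sigma^2(\beta+1)^2}{2cT}\right)^{1/(\beta+2)}.$$

Uniformly for $0<x\le3$,

$$\frac{\varphi_T(\bar q-x\delta_T)}{\delta_T}=x+\frac{1+o(1)}{(\beta+1)x^{\beta+1}}. \tag{7}$$

The limit has its unique minimum at $x=1$, with value below 2, while for $x>3$ the left side exceeds 3. Hence $\bar q-\theta_T\sim\delta_T$ and $D_T\sim\frac{\beta+2}{\beta+1}\delta_T$. For example, when $F$ is uniform on $[0,\bar q]$,

$$\bar q-Q_T^*(F)\sim\frac32\left(\frac{2\bar q^{\,2}(1-\bar q)}{T}\right)^{1/3}.$$

### 5.4 Discussion

Under (A), randomization, clocks and comparisons between articles do not improve the leading term of the guarantee. This conclusion also survives bounded production costs. If contributors will give up a fixed number $\kappa$ of expected views to save effort, then $TH$ in (3) becomes $TH-\kappa$. This makes no asymptotic difference, since $TH\to\infty$ in Lemma 2.

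For polynomial tails, the proof also identifies the optimal incentives.

**THEOREM 2.** *Let $F$ satisfy (A) and have a tail exponent. Suppose a family of eviction rules, with curves $h_T$, guarantees $\bar q-(1+o(1))D_T$. Then*

$$\int\left|\frac{h_T(q)}{\int h_T\,dF}-\frac{(q-\theta_T)^+}{C(\theta_T)}\right|dF(q)\longrightarrow0.$$

The proof is in Appendix B. In [1], the final page reweights $F$ by $(2-1/q)^+$. Theorem 2 says that an optimal rule, when supplied with articles from $F$, must asymptotically reweight it by $(q-\theta_T)^+$.

## 6. CONTRIBUTOR AND USER BEHAVIOR

Theorem 1 takes the worst case over contributors' options. We now ask which options do the damage.

**Hedging**

Call $G$ a *hedge* of $F$ if $\int\psi\,dG\le\int\psi\,dF$ for every increasing convex $\psi$. This includes $F$ itself and all of its mean-preserving contractions. Every hedge lies on $[0,\bar q]$. Against hedges, a confidence-bound rule retains the rate known for non-strategic articles [18].

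**THEOREM 3.** *Let $F$ satisfy (A) and have tail exponent $\beta$, and put $\alpha=1/(1+\max(\beta,1))$. There is an eviction rule for which $\bar q-Q=O(T^{-\alpha}\ln^2T)$ in every $F$-rational profile consisting of hedges of $F$.*

PROOF. Let $\delta=T^{-\alpha}$ and $\theta=\bar q-\delta$. Evict an article after $n$ votes if $u_n<\theta n-\sqrt{n\ln T}$.

For $q\ge\theta$, Hoeffding's inequality bounds the probability of this condition by $T^{-2}$ for each $n$. The expected number of remaining users is $T$, so $h(q)\ge1-1/T$. Thus $H=\Omega(\delta^\beta)$.

For $q<\theta$, the article's number of votes $N$ satisfies $\theta N-u_N\le2\sqrt{N\ln T}$. Wald's identity and Jensen's inequality give $(\theta-q)EN\le2\sqrt{EN\ln T}$. Hence $h(q)\le4\ln T/(T(\theta-q)^2)$.

Write $x=\bar q-q$. If $x\ge2\delta$, then $\theta-q\ge x/2$ and $x+\delta\le3x/2$. Therefore

$$(x-2\delta)\,h(q)\le\frac{24\ln T}{T(x+\delta)}.$$

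This also holds for $0\le x<2\delta$, where the left side is nonpositive. The right side is increasing and convex in $q$ on $[0,\bar q]$, so its mean under a hedge is at most its mean under $F$. The tail assumption gives

$$E_F\frac1{x+\delta}=\int_0^\infty\frac{P_F(x\le s)}{(s+\delta)^2}\,ds=O\big(\delta^{\min(\beta,1)-1}\ln T\big).$$

Applying (2) with $v=\bar q-2\delta$ yields

$$\bar q-Q\le2\delta+O\big(T^{-1}\delta^{-\max(\beta,1)}\ln^2T\big)=O(\delta\ln^2T).\qquad\square$$

Since $\alpha>1/(\beta+2)$ for every $\beta>0$, hedging cannot account for the loss in Theorem 1.

**Articles That Are Almost Good Enough**

The harmful option gives up the very top in return for a good chance of coming close. Such an article takes many votes to tell apart from the best, and its author collects all of those views.

**THEOREM 4.** *Let $F$ satisfy (A). Fix $\lambda\in(0,1]$ and put $s=\bar q-\sqrt\lambda\,D_T/3$. Let $S$ be any lottery on $[0,s]$ with mass at least $\lambda$ at $s$. If every contributor has the menu $\{F,S\}$, then every equilibrium of every mechanism satisfies*

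$$\bar q-Q\ge\left(\frac{\sqrt\lambda}{4}-o(1)\right)D_T.$$

*The mechanism may depend on both $F$ and $S$.*

PROOF. Write $D=D_T$, and let $\theta=\bar q-2D/3$. Since $\varphi_T(\theta)\ge D$, we have $C(\theta)\le3\sigma^2/(2TD)$. Since $s-\theta\ge D/3$, Markov's inequality gives

$$F((s,\bar q])\le\frac{9\sigma^2}{2TD^2}.$$

Also $F((s,\bar q])\to0$, by (A).

Consider a class that chooses $F$ with positive probability, and let $H_I=\int h_I\,dF$. It does not strictly prefer $S$, so $h_I(s)\le H_I/\lambda$. Applying (4) with $p=s$,

$$\int_{q>s}h_I\,dF\le\left[(1+\eta)\frac{T\lambda D^2}{18\sigma^2}+K\right]\frac{H_I}{\lambda}\,F((s,\bar q])\le\left(\frac{1+\eta}4+o(1)\right)H_I.$$

The lottery $S$ puts no mass above $s$, and $\eta$ is arbitrary. By (1), the expected fraction of the final page with quality at most $s$ is therefore at least $\frac34-o(1)$. The rest has quality at most $\bar q$, and the bound follows. □

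Equilibria for this menu exist by Observation 1 and Glicksberg's theorem. With $\lambda=1$, the alternative is a sure article of quality $s$. It can also have the same mean $\mu$ as $F$: take quality $s$ with probability $\mu/s$ and quality 0 otherwise, with $\lambda=\mu/\bar q$. For polynomial tails, Theorems 3 and 4 show that adding this one option makes the best attainable shortfall polynomially worse.

**More Downvoting**

In [1], turning each upvote into a downvote with a small probability $\epsilon$ improves the steady state of the difference rule for a fixed supply of articles. Its effect on the optimal guarantee is different. Let true qualities under $F$ be uniform on $[0,1]$. Without the extra downvotes, Section 4 guarantees a shortfall of at most $\sqrt{8/T}$. With them, upvote probabilities are uniform on $[0,1-\epsilon]$. Applying Theorem 1 to these probabilities and dividing by $1-\epsilon$, the optimal shortfall in true quality becomes

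$$(1+o(1))\,\frac32\left(\frac{2\epsilon}{(1-\epsilon)T}\right)^{1/3}.$$

Thus any fixed $\epsilon\in(0,1)$ worsens the exponent. By Theorem 3, the shortfall would remain $O(T^{-1/2}\ln^2T)$ if contributors always submitted from $F$.

## 7. CONCLUSIONS AND FUTURE WORK

We determined, to first order, the curation quality that a site can guarantee when contributors seek views and choose their own risks. Under (A), the answer depends on $F$ only through $\bar q$ and the option values $E_F[(q-\theta)^+]$, and a net-vote score attains it. This gives one reason to use such scores even when more efficient statistical tests are available.

We have not determined the sharp constant when $\bar q=1$, when $F$ has an atom at $\bar q$, or when the number of users is fixed in advance. Our mechanism for unknown $F$ loses logarithmic factors and needs contributors to see the history. Finally, our lower bounds rely on views being the only reward. It would be useful to know how large a separate reward, such as money or reputation, must be to restore the non-strategic rate.

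## APPENDIX

## A. AN UNKNOWN QUALITY DISTRIBUTION

The site cannot simply estimate $F$, since contributors may never use it. It can instead search for a target that they are able to sustain. The search backtracks, in the manner of noisy binary search [10].

**THEOREM 5.** *Suppose contributors see the whole history. For every $R\ge1$ there is a deterministic mechanism, depending only on $R$, $T$ and $k$, with the following property. For every lottery $F$ and every $\theta^*\in[0,1)$ with $E_F[(q-\theta^*)^+]\ge1/R$, every $F$-rational profile satisfies*

$$Q\ge\theta^*-O\!\left(\frac{R\ln^2T}{T}\right).$$

*The implied constant is absolute, and (A) is not needed.*

For tail exponent $\beta$, take $R=T^{(\beta+1)/(\beta+2)}$. Then $\theta^*$ can be chosen within $O(T^{-1/(\beta+2)})$ of $\bar q$, and the shortfall is $O(T^{-1/(\beta+2)}\ln^2T)$.

PROOF. We run a separate copy of the mechanism in each slot, so it suffices to treat one slot. Let $m=\lceil4R\ln(eT)\rceil$. The claim is trivial if $m\ge T$. Otherwise, let $J\ge1$ be the least integer with $m2^J\ge T$. Put $L_j=m2^j$ for $j<J$ and $L_J=\infty$.

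*The mechanism.* Keep a ceiling $z$ and a level $j$, both initially 1. A *round* uses the net-vote rule with credit 0 and target $\theta=z-2^{-j}$. It also removes any article that reaches $L_j$ views. Whenever an article is removed, we check two conditions in order.

1. If the round has had at least $L_j$ views in total, it is *won*. Increase $j$ by one and start a new round.
2. Otherwise, if it has used $m$ articles, it is *lost*. Set $z=\theta$, replace $j$ by $\max(j-1,1)$, and start a new round.

If $\theta\le0$, votes never remove an article and the round cannot be lost. In particular, at most one round is lost at level 1.

Call a lost round with $\theta<\theta^*$ an *error*. Up to and including the first error, every round starts with $g=z-\theta^*\ge0$. Call a win *narrow* if $0\le g<6\cdot2^{-j}$. Between two wins at level $j$ there is a loss at level $j+1$, which lowers $g$ by $2^{-j-1}$. So there are at most $12J$ narrow wins.

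*Errors are unlikely.* Consider a round with $\theta<\theta^*$. By Lemma 1(b), an article from $F$ would never be voted off with probability at least $1/R$.

If $j<J$, then $L_j<T$, and such an article receives $T(1-(1-1/T)^{L_j})\ge L_j/2$ views in expectation. Let $Y\in[0,1]$ be a submitted article's number of views divided by $L_j$. Conditionally on the history at its opening, $F$-rationality gives $EY\ge1/(2R)$, and hence

$$Ee^{-Y}\le1-(1-e^{-1})EY\le e^{-1/(4R)}.$$

A loss requires $m$ successive values of $Y$ with sum below 1. By Markov's inequality, this has probability at most $e^{1-m/(4R)}\le1/T$.

If $j=J$, each submitted article reaches the final page with conditional probability at least $1/R$. A loss then has probability at most $(1-1/R)^m\le1/T$.

Until the first error, a round with $\theta<\theta^*$ is a narrow win, that error, or the last round of the day. At most $12J+1$ such rounds begin. An error therefore occurs with probability at most $(12J+1)/T$.

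*Counting upvotes.* Consider a round, no later than the first error, with $n$ views and $w$ upvotes. Each article ends with score at least $-1$, so $w\ge\theta n-m$. If $j<J$, then $n\le2L_j$, so $2^{-j}n\le2m$. At every level it follows that

$$w-(\theta^*-2^{-J})n\ge gn-3m.$$

Each loss above level 1 undoes a win, so the rounds that are not won outnumber the wins by at most two. A win that is not narrow has $gn\ge6m$. Summing over these rounds therefore gives at least

$$\sum_{\text{wins}}(gn-6m)-6m\ \ge\ -6m(12J+1).$$

After an error, at most $T$ further users arrive in expectation, and each lowers the sum by at most 1. The expected number of upvotes in the slot is thus at least

$$(\theta^*-2^{-J})T-(6m+1)(12J+1).$$

Divide by $T$, and use $2^{-J}\le m/T$ and $J=O(\ln T)$. □

## B. MISSING PROOFS

We prove Theorem 2 from Section 5.4.

PROOF. Rescale $h_T$ so that $\int h_T\,dF=1$. If $\int h_T\,dG\ge1$, then the profile in which everyone chooses $G$ is $F$-rational. By (1), its curation quality is $\int qh_T\,dG\big/\int h_T\,dG$. So $h_T$ secures every value strictly below the rule's guarantee. In particular, it secures some $V=\bar q-\Delta$ with $\Delta\sim D_T$.

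Let $\eta\to0$ slowly enough that Lemma 4 applies for all large $T$ and $K\rho(\Delta)/\eta\to0$. The lemma provides $y$ and $t$ with $\varphi_T(t)\le(1+o(1))D_T$. By (7), $\bar q-t\sim\delta_T$. It follows that

$$y=\frac{t-V}{1-2\eta}\sim D_T-\delta_T\sim\frac{\delta_T}{\beta+1}\sim\frac{\sigma^2}{2TC(t)}.$$

Inequality (5) now bounds $h_T(q)$ by $(1+o(1))(q-t)^+/C(t)$ plus a nonnegative function whose integral tends to zero. Both $h_T$ and $(q-t)^+/C(t)$ integrate to 1 under $F$, so their distance in $L^1(F)$ tends to zero.

Finally, $\bar q-t\sim\bar q-\theta_T$ gives $C(t)\sim C(\theta_T)$, and

$$\int\left|(q-t)^+-(q-\theta_T)^+\right|dF=|C(t)-C(\theta_T)|=o(C(\theta_T)).$$

We may therefore replace $t$ by $\theta_T$. □
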